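# Ex-Post Monotone Apportionment: With Many Parties, Exact Proportionality Rules Out Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery can give every party its proportional number of seats in expectation (*ex-ante proportionality*) while always rounding that number up or down (*quota*). Correa et al. (2024) asked whether it can also be *threshold monotone*, so that a coalition that gains votes never has worse odds of reaching a seat threshold. Aziz, Mackenzie, and Suzuki (2026) showed that Sampford's method does this. Their guarantee compares distributions, and so protects against manipulation only while the random seed is unknown.

We show that the guarantee cannot hold seed by seed. With at least two seats and sufficiently many parties, no ex-ante proportional lottery over deterministic threshold monotone rules satisfies quota, or even one of lower and upper quota. Thus quota, ex-ante proportionality, and universal strategyproofness are incompatible, although any two of them are compatible. The proof uses compactness and gives no explicit number of parties. When every party deserves at least one seat, the result is tight: relaxing both quota bounds by one seat suffices. For arbitrary votes, we give a proportional and universally strategyproof method whose deviations from quota have bounded variance.

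## 1 Introduction

Proportional representation promises each party a share of the $h$ seats equal to its share of the votes. This entitlement, the party's *standard quota*, is rarely an integer, and the theory of apportionment studies how to round it. Its best-known lesson, due to Balinski and Young [3], is that staying within quota conflicts with responding monotonically to the votes.

Grimmett [11] proposed rounding at random, which makes every party's expected number of seats exactly right. Correa, Gölz, Schmidt-Kraepelin, Tucker-Foltz, and Verdugo [6] observed that such a lottery can still reward a *coalition* for losing votes. Their axiom of threshold monotonicity excludes this. It implies that voters who want seats for a set of parties never profit from voting outside that set. They conjectured that Sampford's method [19] satisfies the axiom, and Aziz, Mackenzie, and Suzuki [2] proved the conjecture.

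This appears to reconcile proportionality, quota, and incentives. But the reconciliation concerns the lottery before it is drawn. A recount may come after the draw. A seed may be published in advance so that the computation can be audited, or kept across elections so that seats do not move needlessly. In each case, what matters is the deterministic rule that the seed selects. We therefore ask:

> *Can a lottery over deterministic rules, each of them threshold monotone and within quota, be exactly proportional? If not, how far must it depart from quota?*

### 1.1 A Motivating Example

Twenty voters elect one representative, and four parties receive five votes each. Line up the ballots by party, and elect the party whose ballot stands at a uniformly random position. In distribution this method is threshold monotone, since a coalition wins with probability equal to its vote share.

Now suppose that position 9 has been drawn, so that party 2 wins. If two voters move from party 1 to party 4, position 9 falls to party 3. The coalition $\{1,3\}$ has gained the seat by losing votes.

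For one seat, the defect is easy to repair. Attach an independent random time to every potential ballot ("the $r$th vote for party $i$"), and let the earliest ballot actually cast win. The distribution is unchanged, and every realization is monotone.

For two seats, the repair fails. Taking the two earliest ballots is proportional, but may give both seats to a party that deserves half a seat. Skipping repeated parties prevents this, but hurts large parties. With votes $(10,5,5,0)$, party 1 deserves exactly one seat and gets none with probability $\frac12\cdot\frac13=\frac16$.

One might hope to correct this bias with other priorities, correlations between parties, or a second choice that depends on the first. We show that, with many parties, no correction works.

### 1.2 Our Approach and Results

We call a method *ex-post threshold monotone* if it is a lottery over deterministic threshold monotone rules. This is universal strategyproofness for the voters described above (see Section 2).

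**Theorem 1 (Impossibility).** *There are $n_0\in\mathbb N$ and $\varepsilon>0$ such that the following holds for every ex-post threshold monotone method with $n\ge n_0$ parties and $h\ge2$ seats.*

*(a) If the method satisfies quota, then at some profile some party's expected number of seats differs from its standard quota by more than $\varepsilon$.*

*(b) If the method is ex-ante proportional, then it violates lower quota with positive probability at some profile, and it violates upper quota with positive probability at some profile.*

*Both statements remain true if monotonicity is required only for coalitions of at most three parties. For $h\ge n+2$, they remain true on the profiles in which every standard quota is at least 1.*

Each axiom is needed. Hamilton's method of largest remainders is threshold monotone and satisfies quota. Drawing ballots is proportional and monotone ex post. Sampford's method is proportional, satisfies quota, and is threshold monotone in distribution [2]. By Theorem 1, no implementation of Sampford's method for many parties is monotone for every seed.

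Part (b) says that both quota bounds must be relaxed. Little relaxation is needed.

**Theorem 2 (Possibility).** *Let $n$ and $h$ be arbitrary, and let $a_i$ and $q_i$ denote party $i$'s seats and standard quota.*

*(a) On the profiles with all $q_i\ge1$, some ex-ante proportional, ex-post threshold monotone method always satisfies $\lfloor q_i\rfloor-1\le a_i\le\lceil q_i\rceil+1$.*

*(b) On all profiles, some ex-ante proportional, ex-post threshold monotone method always satisfies $a_i\ge\lfloor q_i\rfloor-1$, and has $\mathbb P[a_i\ge\lfloor q_i\rfloor+s]\le2^s/s!$ for all integers $s\ge1$.*

The constructions behind Theorem 2 are short, and most of the paper is devoted to Theorem 1. We show that any method with all three properties must share the flaw of the ballot-skipping rule. A small party wins a seat exactly as often as *at least one* of its two halves would. Since the halves sometimes win two seats, proportionality cannot hold both before and after the split.

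Our main tool is a second difference. We compare three elections, in which zero, one, or two pairs of small parties have merged. Proportionality makes the second difference of a bystander's expected seats vanish. In a limit with infinitely many parties and one contested seat, that second difference is the expectation of a square. The square must then vanish almost surely.

With two contested seats, the difficulty is that a monotone rule need not follow one priority order. Who wins the second seat can depend on who holds the first. We show that the resulting orders fit together like a tree, obtain a second vanishing square from this structure, and finish with a uniqueness argument for Laplace transforms.

### 1.3 Related Work

Gölz, Peters, and Procaccia [10] study ex-post monotonicity in apportionment. They achieve house monotonicity together with quota and ex-ante proportionality. They also show that quota and population monotonicity conflict for every deterministic rule. Cembrano et al. [4] avoid that conflict by letting the house size vary. Correa et al. [6] prefer axioms on distributions, and rule out the versions of threshold monotonicity that refer to raw vote counts. Aziz et al. [2] rule out the pairwise version for seven or more parties.

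These impossibilities already arise for a single deterministic rule, or for the distributions alone. Neither obstruction is present in Theorem 1, which concerns how the distributions at different profiles can be coupled. The corresponding distinction in probability is between stochastic and realizable monotonicity [9]. Universal strategyproofness goes back to Nisan and Ronen [14], and is known to be more demanding than its distributional counterparts in other settings [8, 16].

In survey sampling, *order sampling* selects the units with the best random ranks. The schemes of Rosén [18] and Ohlsson [15] meet prescribed inclusion probabilities only approximately, and Corollary 4.1 shows that this is unavoidable in large populations. Recent correlated rounding schemes have exact marginals and move few elements in expectation when the input changes [1, 5]. Our axiom instead restricts which elements may move.

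Several ingredients have antecedents. Lemma 3.5 is in the spirit of Yellott's theorem [21], by which Luce's choice axiom forces Gumbel noise in an i.i.d. random utility model. Lemma 3.3 is a standard form of de Finetti's theorem [12], and Lemma 3.8(a) is Sen's value-restriction argument [20]. Families of orders closed under majority are studied in [17]. Theorem 2(a) applies dithered lattice quantization [22] to the lattice $A_{n-1}$ [7]. Theorem 2(b) combines the Poisson clocks of [10] with a smoothed form of residual resampling [13].

## 2 Preliminaries

Fix parties $[n]$ and a house size $h$. A *profile* is a vector $q\in\mathbb R_{\ge0}^n$ of standard quotas summing to $h$. Following [10], a *solution* maps each profile to a vector $a(q)$ of nonnegative integers summing to $h$, and a *method* is a random solution.

A change from $q$ to $q'$ *reinforces* a coalition $T\subseteq[n]$ if $q_i'\ge q_i$ for $i\in T$ and $q_i'\le q_i$ for $i\notin T$. We consider the following axioms.

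- **Quota.** Always $a_i(q)\ge\lfloor q_i\rfloor$ (*lower quota*) and $a_i(q)\le\lceil q_i\rceil$ (*upper quota*).
- **Ex-ante proportionality.** $\mathbb E[a_i(q)]=q_i$ for all $q$ and $i$.
- **Ex-post threshold monotonicity.** Every realized solution satisfies $\sum_{i\in T}a_i(q')\ge\sum_{i\in T}a_i(q)$ whenever the change from $q$ to $q'$ reinforces $T$.

The axiom of [6] asks only that the first sum stochastically dominate the second.

In an electorate of fixed size, a reinforcement of $T$ is a sequence of moves of single ballots into $T$. So the ex-post axiom says exactly this: a voter who knows the seed cannot win more seats for their approved parties by moving their ballot to a party they disapprove of. This is what we mean by universal strategyproofness.

## 3 Ex-Post Monotonicity of Rounding Rules

The obstruction already appears when two seats remain to be rounded.

### 3.1 Two-Seat Rules and Infinitely Many Parties

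A *two-seat rule* $f$ maps vectors $p$ with entries in $[0,1]$ and sum 2 to pairs of parties, such that
$$\{i:p_i=1\}\subseteq f(p)\subseteq\{i:p_i>0\}.$$
It is *monotone* if reinforcing $T$ never decreases $|f(p)\cap T|$. Let $\mathcal P(n,N)$ be the set of such vectors with $n$ entries, all multiples of $1/N$.

**Theorem 3.1.** *There are $n_0\ge3$, $N$, and $\varepsilon>0$ such that every lottery $f$ over monotone two-seat rules on $\mathcal P(n_0,N)$ has $|\mathbb P[i\in f(p)]-p_i|>\varepsilon$ for some $p$ and $i$.*

We derive this from a statement about infinitely many parties. Let $\mathcal P$ be the countable set of finitely supported vectors in $(\mathbb Q\cap[0,1])^{\mathbb N}$ with sum 2. A random rule on $\mathcal P$ is *exchangeable* if its law is unchanged by permuting finitely many parties.

**Proposition 3.2.** *No exchangeable, almost surely monotone two-seat rule on $\mathcal P$ satisfies $\mathbb P[i\in f(p)]=p_i$ for all $p$ and $i$.*

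*Proof of Theorem 3.1 from Proposition 3.2.* Suppose that, for every $m\ge3$, some lottery on $\mathcal P(m,m!)$ has error at most $1/m$. Relabel its $m$ parties uniformly at random, and extend it arbitrarily to a two-seat rule on $\mathcal P$.

The two-seat rules on $\mathcal P$ form a countable product of finite sets, so a subsequence of these laws converges weakly. Each instance of monotonicity, proportionality, or invariance of a cylinder event involves finitely many vectors, which lie in $\mathcal P(m,m!)$ for large $m$. Hence the limit has all three properties, a contradiction. ∎

**For the rest of this section, suppose that $f$ is a random rule with the properties in Proposition 3.2.** We make only countably many almost-sure assertions, and usually omit the words "almost surely."

For a set $I$ of parties with infinite complement, let $\mathcal F_I$ be the $\sigma$-field of events invariant under all finite permutations that fix $I$ pointwise. A quantity whose definition names only parties in $I$ is $\mathcal F_I$-measurable, even if it quantifies over all other parties. We say that it *involves only* $I$. The following standard fact is proved in Appendix A.1.

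**Lemma 3.3.** *Let $I,J,J'$ be disjoint, with $J$ finite and infinitely many parties outside $I\cup J'$. If a bounded random variable $\varphi$ involves only $I\cup J$, then $\mathbb E[\varphi\mid\mathcal F_{I\cup J'}]=\mathbb E[\varphi\mid\mathcal F_I]$.*

Thus conditioning on further, unrelated parties changes no conditional probability. If $\varphi(j)$ involves only $I\cup\{j\}$ and is defined in the same way for each $j\notin I$, then the variables $\varphi(j)$ are i.i.d. given $\mathcal F_I$. Conditional independence also holds when the definitions differ.

An event of conditional probability zero does not occur, which gives the following principle.

> **Typicality.** Let $A(j)$ be events that involve only $I\cup\{j\}$ and are defined in the same way for each $j\notin I$. If $A(j)$ occurs for one $j\notin I$, or has positive probability given $\mathcal F_I$, then it occurs for infinitely many $j$ in any prescribed infinite set.

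### 3.2 One Contested Seat

Let $\mathcal S=\mathbb Q\cap(0,\frac14)$ be the set of *sizes*. An *item* is a party together with a size. In subscripts, an item stands for its party. A *slate* is a finite set of items with distinct parties. We identify a slate of total size 2 with a vector in $\mathcal P$. An item is *new* if its party differs from all parties under discussion.

We first define the second difference. Fix $k\in\{1,2\}$ and sizes $w,x,y$ with $x+y\in\mathcal S$. Choose a list $\phi$ of sizes, each at most $\min(x,y)$, with sum $k-w-2(x+y)>0$. The lists
$$\lambda_0=(x,y,x,y,\phi),\qquad\lambda_1=(x+y,x,y,\phi),\qquad\lambda_2=(x+y,x+y,\phi)$$
all have sum $k-w$. For a function $G$ of lists, put
$$\Delta^2G=G(\lambda_0)-2G(\lambda_1)+G(\lambda_2).$$

Call a random family $(Z_x)_{x\in\mathcal S}$ *exponential* if $Z_x=e^{-x\nu}$ for all $x$, for some random $\nu\in[0,\infty]$.

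**Lemma 3.4.** *Let $Z_x\in[0,1]$ be random and nonincreasing in $x\in\mathcal S$. Let $Z_\lambda$ be the product of $Z_x$ over the entries $x$ of $\lambda$. Then $\Delta^2\mathbb E[Z_\lambda]\ge0$. If, for fixed $k$ and $w$, equality holds for all admissible $x,y$, then $(Z_x)$ is exponential.*

*Proof.* We have
$$\Delta^2\mathbb E[Z_\lambda]=\mathbb E\big[(Z_{x+y}-Z_xZ_y)^2Z_\phi\big].$$
Equality gives $Z_{x+y}=Z_xZ_y$ where $Z_\phi>0$. Where $Z_\phi=0$, both sides vanish by monotonicity. Hence $Z_{r/m}=Z_{1/m}^r$ whenever $r/m\in\mathcal S$, which gives the claim. ∎

A party with $p_b=1$ holds one seat for certain, and the others compete for the second. This defines a comparison from the *viewpoint* of $b$. For distinct parties $b,i,j$, write
$$(i,w)\succ_b(j,x)\iff\text{some }p\in\mathcal P\text{ has }p_b=1,\ p_i\le w,\ p_j\ge x,\ f(p)=\{b,i\}.$$
By definition, this relation persists when $w$ grows or $x$ shrinks.

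The relation is antisymmetric. Indeed, suppose that $p$ witnesses it and $p'$ witnesses its reverse. The change from $p$ to $p'$ reinforces $T=\{b,i\}\cup\{r:p_r'>p_r\}$, and $j\notin T$. So $T$ would drop from two seats to one.

Now let $L$ be a slate of total size 1 avoiding $b$, and set $p_b=1$. The item selected with $b$ beats all other items of $L$. By antisymmetry, it is the only such item. Therefore, for $d\in L$ of size $w$,
$$\mathbb P[d\succ_b\ell\text{ for all }\ell\in L\setminus\{d\}]=w.\tag{1}$$

For an item $d$, a finite set $K$ of other parties, and a new item $\ell$ of size $x$, define
$$Z^K_x(d)=\mathbb P\big[d\succ_b\ell\text{ for all }b\in K\ \big|\ \mathcal F_{K\cup\{d\}}\big].$$
This is nonincreasing in $x$.

**Lemma 3.5.**

*(a) $Z_x^{\{b\}}(d)=e^{-x\nu_b(d)}$ for all $x$, with $\nu_b(d)<\infty$.*

*(b) (Padding.) Take finitely many pairs $(b_s,d_s)$, where $b_s$ is not the party of $d_s$, and a rational $\mu>0$. Some slate of new items, of total size $\mu$, satisfies $d_s\succ_{b_s}\ell$ for all $s$ and all its items $\ell$.*

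*(c) The relation $\succ_b$ linearly orders every slate avoiding $b$.*

*Proof.* (a) By conditional independence, (1) says that $\mathbb E[Z_\lambda^{\{b\}}(d)]=w$ for every list $\lambda$ with sum $1-w$. Lemma 3.4 gives the exponential form.

For finiteness, take $m\ge5$ items of size $1/m$. One of them beats the others, so by typicality its $\nu_b$ is finite. The $m$ values of $\nu_b$ are i.i.d. given $\mathcal F_{\{b\}}$ and are never all infinite, so each is finite. Other sizes follow because $\nu_b(i,w)$ is nonincreasing in $w$.

(b) A new item of size $\mu/r$ loses all the required comparisons with conditional probability at least $1-\sum_s(1-e^{-\nu_{b_s}(d_s)\mu/r})$. This is positive for large $r$, and typicality supplies $r$ such items.

(c) Take a slate of two or three items. Pad it to total size 1 with items that all of its members beat. The winner is not a padding item, so one original item beats the others. Thus $\succ_b$ is complete and has no 3-cycles. ∎

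### 3.3 Two Contested Seats

For a slate $L$ with at least two items and any party $b$, let $\operatorname{top}_b(L)$ be the $\succ_b$-best item of $L$ that does not belong to $b$. Put
$$\operatorname{Top}(L)=\{\operatorname{top}_b(L):b\in\mathbb N\}.$$

**Lemma 3.6.** *Every slate $L$ with at least two items has $|\operatorname{Top}(L)|=2$. If its total size is 2, then $f$ selects $\operatorname{Top}(L)$.*

*Proof.* If $d\in\operatorname{Top}(L)$, then $\operatorname{top}_d(L)$ is a second element. So $|\operatorname{Top}(L)|\ge2$.

Let $L$ have total size 2, and suppose that $f$ selects $d$ and $e$. Consider another item $\ell\in L$ and any party $b$ other than that of $\ell$. Raise $p_b$ to 1, taking mass only from parties other than $b,d,e,\ell$. These parties hold at least $2-p_b-\frac34>1-p_b$, so this is possible.

The change reinforces $\{b,d,e\}$, which therefore keeps both seats. The party selected with $b$ is thus $d$ or $e$, and it beats $\ell$ from viewpoint $b$. Hence $\ell\notin\operatorname{Top}(L)$, and $\operatorname{Top}(L)=\{d,e\}$.

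Finally, suppose that some slate had three distinct tops $d_1,d_2,d_3$, from viewpoints $b_1,b_2,b_3$. Pad $\{d_1,d_2,d_3\}$ to total size 2 using Lemma 3.5(b). All three remain tops, contradicting what we just proved. ∎

Fix an infinite set $B=\{b_1,b_2,\dots\}$ of parties with infinite complement. From now on, all items belong to parties outside $B$.

Fix an item $d$ and an integer $M$. The *trace* of a new item $\ell$ is $\{i\le M:d\succ_{b_i}\ell\}$. The traces of items $\ell,\ell'$ of distinct parties are nested or disjoint. Otherwise, their intersection and their two differences would supply viewpoints making each of $d,\ell,\ell'$ a top.

Let $\mathcal L$ consist of $[M]$ and all sets that, given $\mathcal F_{B\cup\{d\}}$, have positive probability of being the trace of a new item of some size. By conditional independence, $\mathcal L$ is *laminar*: any two members are nested or disjoint. For nonempty $K\subseteq[M]$, let $\operatorname{cl}(K)$ be the smallest member of $\mathcal L$ containing $K$. A trace contains $K$ if and only if it contains $\operatorname{cl}(K)$.

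Laminarity lets us use Lemma 3.4 again, now with $k=2$.

**Lemma 3.7.** *For every item $d$ and any two other parties $b,b'$, the family $\big(Z_x^{\{b,b'\}}(d)\big)_x$ is exponential.*

*Proof.* By exchangeability, assume $\{b,b'\}=\{b_1,b_2\}$. Let $d$ have size $w$. Let $L$ be a slate of new items whose sizes form a list $\lambda$ with sum $2-w$. Define
$$A=\{d=\operatorname{top}_c(L\cup\{d\})\text{ for some }c\in B\}$$
and, for $e\in L$,
$$A^e=\{e\succ_cd\text{ for all }c\in B\}\cap\{d\succ_e\ell\text{ for all }\ell\in L\setminus\{e\}\}.$$

These events partition the event that $d$ is selected. Each of them makes $d$ a top. Conversely, if the tops are $d$ and $e$ and $A$ fails, then $A^e$ holds. Clearly $A$ and $A^e$ are disjoint. On $A^e\cap A^{e'}$ with $e\ne e'$, the comparison $d\succ e'$ would hold from viewpoint $e$ but from no viewpoint in $B$, contradicting typicality.

If $e$ has size $z$, then conditioning on $\mathcal F_{B\cup\{d,e\}}$ and using Lemma 3.5(a) gives
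$$\mathbb P[A^e]=\mathbb E\Big[\mathbf 1\{e\succ_cd\text{ for all }c\in B\}\,\exp\big(-(2-w-z)\,\nu_e(d)\big)\Big].$$
For fixed $w$, this depends only on $z$. So $\sum_e\mathbb P[A^e]$ is additive over the entries of $\lambda$, and its second difference is zero. Since $d$ is selected with probability $w$ for every $\lambda$,
$$\Delta^2\mathbb P[A]=0.\tag{2}$$

Now fix $M\ge2$, and let $X\subseteq[M]$ be the intersection of the traces of the items of $L$. It is empty or belongs to $\mathcal L$. For $i\ge2$, let $C_i$ be the smallest member of $\mathcal L$ that contains $i$ and some smaller index. Counting the least element of $X$ gives
$$\mathbf 1\{X\ne\emptyset\}=\sum_{i=1}^M\mathbf 1\{i\in X\}-\sum_{i=2}^M\mathbf 1\{C_i\subseteq X\}.$$
Given $\mathcal F_{B\cup\{d\}}$, the sets $C_i$ are fixed and the traces are independent. Identifying $i$ with $b_i$, we get
$$\mathbb P[X\ne\emptyset]=\sum_{i=1}^M\mathbb E\big[Z_\lambda^{\{b_i\}}(d)\big]-\sum_{i=2}^M\mathbb E\big[Z_\lambda^{C_i}(d)\big].$$

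The first sum does not depend on $\lambda$, by Lemma 3.5(a). Each term of the second sum has nonnegative second difference, by Lemma 3.4. Since $C_2=\operatorname{cl}(\{1,2\})$,
$$\Delta^2\mathbb P[X\ne\emptyset]\le-\Delta^2\mathbb E\big[Z_\lambda^{\{b_1,b_2\}}(d)\big]\le0.$$
As $M\to\infty$, the events $\{X\ne\emptyset\}$ increase to $A$. By (2), the middle expression is zero, and Lemma 3.4 applies. ∎

### 3.4 Majority Rankings

We will need viewpoints that lie between those of actual parties. A *majority ranking* is a relation obtained from the relations $\succ_b$, $b\in B$, by finitely many applications of pairwise majority to three relations. There are countably many such expressions.

**Lemma 3.8.** *Every majority ranking $\succ_\rho$ has the following properties.*

*(a) It linearly orders every slate, and its best item in a three-item slate $L$ lies in $\operatorname{Top}(L)$.*

*(b) Every item $d$ has a value $\nu_\rho(d)$ such that $\mathbb P[d\succ_\rho\ell\mid\mathcal F_{B\cup\{d\}}]=e^{-x\nu_\rho(d)}$ for a new item $\ell$ of any size $x$.*

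*(c) If $\ell$ has size $x$, then given $\mathcal F_B$, the value $\nu_\rho(\ell)$ has the exponential distribution with rate $x$. For items of distinct parties, $\ell\succ_\rho\ell'$ if and only if $\nu_\rho(\ell)<\nu_\rho(\ell')$.*

*Proof.* (a) We use induction on the expression. If the majority of three linear orders cycles on $L$, then each of the three items is best in one of the orders. This contradicts $|\operatorname{Top}(L)|=2$. Moreover, a majority winner beats each rival in two of the orders, so it beats both rivals in one of them.

(b) Suppose that the expression uses only $b_1,\dots,b_M$. We claim that there is a nonempty $K\subseteq[M]$, determined by $\mathcal L$, such that $d\succ_\rho\ell$ exactly when the trace of $\ell$ contains $K$.

For $\succ_{b_i}$, take $K=\{i\}$. For a majority of rankings with sets $K_1,K_2,K_3$, the trace must contain one of the three sets $\operatorname{cl}(K_i\cup K_j)$ with $i\ne j$. These sets intersect pairwise and hence form a chain. Take $K$ to be the smallest of them.

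Now fix $i\in K$. The sets $\operatorname{cl}(\{i,j\})$ with $j\in K$ form a chain whose largest member is $\operatorname{cl}(K)$. So the conditional probability equals $Z_x^{\{b_i,b_j\}}(d)$ for some $j$ that does not depend on $x$. It is exponential by Lemma 3.7, or by Lemma 3.5(a) if $j=i$.

(c) Among $r+1$ items of size $x$, each is best with conditional probability $1/(r+1)$. Hence $\mathbb E[e^{-rx\nu_\rho(\ell)}\mid\mathcal F_B]=1/(r+1)$ for all $r$. These moments show that $e^{-x\nu_\rho(\ell)}$ is conditionally uniform on $[0,1]$.

By transitivity, $\ell\succ_\rho\ell'$ implies $\nu_\rho(\ell)\le\nu_\rho(\ell')$. Ties have probability zero by conditional independence. ∎

Say that an item $\ell$ is *between* items $d$ and $e$ if the three form a slate, every $b\in B$ ranks them either $d\succ\ell\succ e$ or $e\succ\ell\succ d$, and both rankings occur.

**Lemma 3.9.** *No item is between two others.*

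*Proof.* Otherwise, typicality gives three items, of distinct parties, between the same $d$ and $e$. Fix $b,b'\in B$ with $d\succ_be$ and $e\succ_{b'}d$.

Let $\ell,\ell'$ be two of the three items. By typicality, the ranking of $\{d,\ell',e\}$ from viewpoint $\ell$ also occurs in $B$. So this ranking places $\ell'$ in the middle.

If $\ell\succ_{b'}\ell'$, then the slate $\{d,\ell,\ell'\}$ has top $d$ from $b$ and top $\ell$ from $b'$. So $\ell'$ is not a top, which gives $d\succ_\ell\ell'$ and hence $d\succ_\ell e$. Symmetrically, $\ell\succ_b\ell'$ implies $e\succ_\ell d$.

Among the three items, some $\ell$ is last neither from $b$ nor from $b'$. It satisfies both $d\succ_\ell e$ and $e\succ_\ell d$, a contradiction. ∎

The next lemma will show that two rankings with property (c) coincide unless they reverse some triple. Its proof is in Appendix A.2.

**Lemma 3.10.** *For each $x\in\mathcal S$, let $\pi_x$ be a probability measure on $(0,\infty)^2$ whose two marginals are exponential with rate $x$. Suppose that independent points $(s_i,t_i)\sim\pi_{x_i}$ satisfy*
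$$s_1<s_2<s_3\quad\text{and}\quad t_1>t_2>t_3$$
*with probability zero, for all $x_1,x_2,x_3\in\mathcal S$. Then every $\pi_x$ is concentrated on the diagonal.*

### 3.5 Merging Two Parties Loses Seats

We can now determine how a challenger's chance against two incumbents depends on its size.

**Proposition 3.11.** *Let $\{d,e\}$ be a slate, and put $\mathcal G=\mathcal F_{B\cup\{d,e\}}$. There is a $\mathcal G$-measurable $\tau\in[0,\infty]$ such that, for a new item $\ell$ of any size $x$,*
$$\mathbb P[\ell\notin\operatorname{Top}(\{d,e,\ell\})\mid\mathcal G]=\exp(-x\tau).$$

*Proof.* Let $C=\{b\in B:d\succ_be\}$. This set is $\mathcal G$-measurable.

**Case $C=B$ or $C=\emptyset$.** By symmetry, assume $C=B$. Typicality gives $d\succ_\ell e$, so $d$ is a top of $\{d,e,\ell\}$. The other top is the winner from viewpoint $d$. Thus $\ell$ is not a top exactly when $e\succ_d\ell$, and we take $\tau=\nu_d(e)$.

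**Case $\emptyset\ne C\ne B$.** We construct two rankings that disagree on $d$ and $e$, and on as little else as possible. Let $\rho_0$ be the ranking of the first viewpoint in $C$, and $\sigma_0$ that of the first viewpoint in $B\setminus C$. At step $M\ge1$, form the majority of $\rho_{M-1}$, $\sigma_{M-1}$, and $\succ_{b_M}$. It replaces $\rho_{M-1}$ if $b_M\in C$, and $\sigma_{M-1}$ otherwise. The other ranking is kept.

Consider two items $\ell,\ell'$. Once the rankings agree on this pair, neither changes on it again. If $\rho_{M-1}$ prefers $\ell$ and $\sigma_{M-1}$ prefers $\ell'$, the disagreement survives step $M$ exactly when $\ell\succ_{b_M}\ell'\iff b_M\in C$. So every comparison is eventually constant, and the limit rankings $\rho,\sigma$ satisfy
$$\ell\succ_\rho\ell'\text{ and }\ell'\succ_\sigma\ell\iff\{b\in B:\ell\succ_b\ell'\}=C.\tag{3}$$
In particular, $d\succ_\rho e$ and $e\succ_\sigma d$.

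The expressions for $\rho_M$ and $\sigma_M$ are $\mathcal G$-measurable. By Lemma 3.8(b) and bounded convergence, every item's values $\nu_{\rho_M}$ and $\nu_{\sigma_M}$ converge in $[0,\infty]$. Call the limits $\nu_\rho$ and $\nu_\sigma$. Three properties pass to the limit:

- Both rankings satisfy Lemma 3.8(a).
- An item with a strictly smaller value is ranked higher.
- For a new item $\ell$ of size $x$, both values are exponential with rate $x$ given $\mathcal G$.

Let $\pi_x$ be the conditional law of $(\nu_\rho(\ell),\nu_\sigma(\ell))$ given $\mathcal G$. If $\rho$ and $\sigma$ reversed three new items, then by (3) one would be between the other two. Lemma 3.9 excludes this. Distinct new items are conditionally independent, so Lemma 3.10 yields $\nu_\rho(\ell)=\nu_\sigma(\ell)$.

Finally, the $\rho$-best and $\sigma$-best items of $\{d,e,\ell\}$ are tops, and there are only two tops. Therefore
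$$\ell\notin\operatorname{Top}(\{d,e,\ell\})\iff d\succ_\rho\ell\text{ and }e\succ_\sigma\ell.$$
This is the event that $\nu_\rho(\ell)$ exceeds $\tau=\max\{\nu_\rho(d),\nu_\sigma(e)\}$, which has conditional probability $\exp(-x\tau)$. ∎

*Proof of Proposition 3.2.* Let $L$ consist of 18 items of size $\frac1{10}$. Say that a new item $\ell$ *enters* if $\ell\in\operatorname{Top}(L\cup\{\ell\})$.

If $\operatorname{Top}(L)=\{d,e\}$, then $\operatorname{top}_b(L)=\operatorname{top}_b(\{d,e\})$ for every $b$. So $\ell$ enters exactly when $\ell\in\operatorname{Top}(\{d,e,\ell\})$. By Proposition 3.11 and Lemma 3.3, new items enter independently given $\mathcal F_{B\cup L}$. An item of size $x$ does so with probability $1-\exp(-x\tau)$, where $\tau$ does not depend on $x$.

Complete $L$ to total size 2 with one item of size $\frac15$. Lemma 3.6 and proportionality give
$$1-\mathbb E[\exp(-\tau/5)]=\tfrac15.$$

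Now complete $L$ instead with two items $\ell',\ell''$ of size $\frac1{10}$. At least one of them is a top of $L\cup\{\ell',\ell''\}$ if and only if at least one of them enters. So at least one is selected with probability
$$1-\mathbb E\big[\exp(-\tau/10)^2\big]=\tfrac15.$$
Their expected number of seats is also $\frac15$. Hence they are selected together with probability zero.

But this election has twenty parties of equal size. By exchangeability, every pair is selected with probability $1/\binom{20}{2}>0$, a contradiction. ∎

## 4 Ex-Post Monotonicity of Apportionment Methods

### 4.1 Impossibility of Lower and Upper Quota

*Proof of Theorem 1.* Take $n_0,N,\varepsilon$ from Theorem 3.1. Fix a nonnegative integer vector $\beta$ with $n$ entries and sum $h-2$. If $h\ge n+2$, choose all its entries positive. We use only the finitely many profiles $\beta+p$, where $p\in\mathcal P(n_0,N)$ is extended by zeros.

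(a) Under quota, $f(p)=\{i:a_i(\beta+p)=\beta_i+1\}$ is a two-seat rule. We check that monotonicity for coalitions of at most three parties makes it monotone.

Any reinforcement of $T$ is a sequence of transfers of $1/N$ from a party outside $T$ to some $i\in T$. One such transfer, from $p$ to $p'$, also reinforces $T'=\{i\}\cup(T\cap f(p))$. This set has at most three members, so
$$|f(p')\cap T|\ge|f(p')\cap T'|\ge|f(p)\cap T'|=|f(p)\cap T|.$$
Theorem 3.1 now gives the claim.

(b) Suppose that the method is ex-ante proportional and almost surely satisfies one of the two quota bounds on these profiles. A party with integer standard quota then receives exactly that number of seats almost surely.

For $i\le n_0$, we can raise $p_i$ to 1 by lowering other entries. Since $n_0\ge3$, we can also lower $p_i$ to 0 by raising other entries. Monotonicity for $T=\{i\}$ therefore gives $\beta_i\le a_i(\beta+p)\le\beta_i+1$. So the method almost surely satisfies quota on these profiles, contradicting (a). ∎

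All standard quotas in this proof are multiples of $1/N$. The theorem thus holds for a fixed electorate of $hN$ voters.

We also obtain a consequence for sampling. An *order sampling scheme* draws nondecreasing functions $G_1,\dots,G_n$ from an arbitrary joint distribution. On input $p$, it selects the $k$ units with the largest $G_i(p_i)$, breaking ties by an order that does not depend on $p$. The distribution may depend on $n$ and $k$, but not on $p$.

**Corollary 4.1.** *For $k\ge2$ and $n\ge n_0+k-2$, no order sampling scheme has inclusion probabilities $p_i$ for all $p\in[0,1]^n$ with sum $k$.*

*Proof.* Hold $k-2$ units at 1, let $n_0$ units range over $\mathcal P(n_0,N)$, and hold the rest at 0. An exact scheme almost surely induces a two-seat rule on the $n_0$ units. That rule is monotone by Lemma 4.2 below, contradicting Theorem 3.1. ∎

### 4.2 Possibility with Relaxed Quota

Both constructions award seats up to a common cutoff.

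**Lemma 4.2.** *Let $X_i(q_i,\theta)$ be nondecreasing in both arguments, where $\theta$ ranges over a linearly ordered set. If a solution has the form $a_i(q)=X_i(q_i,\theta(q))$, then it is threshold monotone.*

*Proof.* Let the change from $q$ to $q'$ reinforce $T$. If $\theta(q')\ge\theta(q)$, no party in $T$ loses a seat. Otherwise, no party outside $T$ gains one. The total number of seats is fixed. ∎

*Proof of Theorem 2(a).* We apply Hamilton's method after a random shift. Let
$$D=\Big\{y\in\mathbb R^n:\sum_iy_i=0,\ \ y_i-y_j\le1\text{ for all }i,j\Big\}.$$
For $y\in\mathbb R^n$ with sum $h$, let $H_i(y)$ be the largest integer $r$ with $(r-y_i,\,i)\le\theta$ in lexicographic order. The cutoff $\theta\in\mathbb R\times[n]$ is chosen so that these integers sum to $h$. This is possible because their sum grows in unit steps. The choice ensures $y-H(y)\in D$.

Draw $U$ uniformly from $D$, and set $a(q)=H(q+U)$. Every realization is monotone by Lemma 4.2.

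The translates of $D$ by integer vectors with sum $h$ cover the hyperplane $\{\sum_iy_i=h\}$, as we just saw. Their interiors are disjoint, because a nonzero integer vector with sum zero has two entries that differ by at least 2.

So $q+D$ is a fundamental domain for the lattice of integer vectors with sum zero. Consequently, the remainder $U'=q+U-H(q+U)$ is again uniform on $D$. The identity
$$a(q)-q=U-U'$$
now gives ex-ante proportionality.

Every $y\in D$ satisfies $|y_i|=\frac1n\big|\sum_j(y_i-y_j)\big|<1$. Hence $|a_i-q_i|<2$, which gives the claimed bounds. If $q_i\ge1$, it also gives $a_i\ge0$. ∎

This method can assign $-1$ seats to a party that deserves less than one. The next method avoids that.

*Proof of Theorem 2(b).* Draw independent uniform variables $U_i\in[0,1)$ and independent unit-rate Poisson processes $\Pi_i$. First give party $i$
$$Y_i=\max\{0,\lfloor q_i-1+U_i\rfloor\}$$
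seats. With $r_i=\min(q_i,1)$, we have
$$\lfloor q_i\rfloor-1\le Y_i\le\lfloor q_i\rfloor,\qquad\mathbb E[Y_i]=q_i-r_i,\qquad q_i-Y_i\le2r_i.$$
Put $R=\sum_ir_i$. The number $m=h-\sum_iY_i$ of remaining seats lies in $[0,2R]$ and has mean $R$.

Award these seats to the first $m$ arrivals of the processes $t\mapsto\Pi_i(r_it)$, breaking ties by index. Since $Y_i+\Pi_i(r_it)$ is nondecreasing in $q_i$ and $t$, Lemma 4.2 applies with a lexicographic cutoff as before.

Given $m$, the number $W_i$ of these seats won by party $i$ is binomial with parameters $m$ and $r_i/R$. Thus $\mathbb E[W_i]=r_i$, and the method is ex-ante proportional. Moreover,
$$\mathbb P[a_i\ge\lfloor q_i\rfloor+s]\le\mathbb P[W_i\ge s]\le\mathbb E\left[\binom ms\right]\Big(\frac{r_i}{R}\Big)^s\le\frac{2^s}{s!}.\qquad∎$$

## 5 Conclusion

Threshold monotonicity is compatible with quota and exact proportionality when it is required of distributions. With many parties and at least two seats, it is incompatible with them when required of every draw. If every party deserves a seat, one seat of slack on each side of quota restores compatibility.

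Three questions remain open. First, our proof gives no explicit $n_0$ or $\varepsilon$, so it does not decide whether the conflict occurs for the numbers of parties found in real elections. Second, we do not know whether a bounded worst-case deviation is achievable when many parties deserve less than one seat. Third, the weaker *selection monotonicity* of [6] asks only that a rounded-up set stay rounded up when it is reinforced. Lemma 3.6 uses coalitions that contain an unselected party, so our argument does not decide whether this weaker axiom can hold ex post.

## References

1. N. Anari, A. Haqi, and E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.
2. H. Aziz, S. Mackenzie, and M. Suzuki. Sampford apportionment satisfies threshold monotonicity. arXiv:2609.27956, 2026.
3. M. Balinski and H. P. Young. *Fair Representation*, 2nd ed. Brookings, 2001.
4. J. Cembrano, J. Correa, U. Schmidt-Kraepelin, A. Tsigonias-Dimitriadis, and V. Verdugo. New combinatorial insights for monotone apportionment. arXiv:2410.23869, 2024.
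5. T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.
6. J. Correa, P. Gölz, U. Schmidt-Kraepelin, J. Tucker-Foltz, and V. Verdugo. Monotone randomized apportionment. arXiv:2405.03687, 2024.
7. J. H. Conway and N. J. A. Sloane. Fast quantizing and decoding algorithms for lattice quantizers and codes. *IEEE Transactions on Information Theory* 28, 1982.
8. S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. *FOCS*, 2009.
9. J. A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Annals of Probability* 29, 2001.
10. P. Gölz, D. Peters, and A. D. Procaccia. In this apportionment lottery, the house always wins. arXiv:2202.11061, 2022.
11. G. Grimmett. Stochastic apportionment. *American Mathematical Monthly* 111, 2004.
12. O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
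13. J. S. Liu and R. Chen. Sequential Monte Carlo methods for dynamic systems. *Journal of the American Statistical Association* 93, 1998.
14. N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior* 35, 2001.
15. E. Ohlsson. Sequential Poisson sampling. *Journal of Official Statistics* 14, 1998.
16. M. Pycia and M. U. Ünver. Decomposing random mechanisms. *Journal of Mathematical Economics* 61, 2015.
17. C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. *Economic Theory* 67, 2019.
18. B. Rosén. On sampling with probability proportional to size. *Journal of Statistical Planning and Inference* 62, 1997.
19. M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika* 54, 1967.
20. A. K. Sen. A possibility theorem on majority decisions. *Econometrica* 34, 1966.
21. J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15, 1977.
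22. R. Zamir and M. Feder. On lattice quantization noise. *IEEE Transactions on Information Theory* 42, 1996.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 3.3

Choose disjoint copies $J_1,J_2,\dots$ of $J$ outside $I\cup J'$. Let $\varphi_r$ be $\varphi$ with $J$ relabeled as $J_r$. The sequence $(\varphi_r)$ is bounded and exchangeable, so its averages converge almost surely to some $\bar\varphi$. A finite permutation fixing $I$ changes only finitely many terms, so $\bar\varphi$ is $\mathcal F_I$-measurable.

For bounded $\mathcal F_{I\cup J'}$-measurable $\psi$, exchangeability gives $\mathbb E[\psi\varphi]=\mathbb E[\psi\varphi_r]$ for all $r$. Hence $\mathbb E[\psi\varphi]=\mathbb E[\psi\bar\varphi]$, and both conditional expectations equal $\bar\varphi$. ∎

### A.2 Proof of Lemma 3.10

Let $\pi$ be a mixture of all the $\pi_x$ with positive weights. Its two marginals are equal and atomless. By hypothesis, its support contains no *reversed triple*, that is, no three points with $s$ strictly increasing and $t$ strictly decreasing.

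Equality of the marginals lets us define
$$m(r)=\pi(s\le r<t)=\pi(t\le r<s).$$
This function is continuous on $[0,\infty]$ and vanishes at both ends. It suffices to show that $m\equiv0$. Suppose instead that $(\alpha,\omega)$ is a connected component of $\{m>0\}$.

**The support lies on two increasing curves.** Let $U$ and $V$ be the parts of the support with $t>s$ and $t<s$, respectively.

If $m(r)>0$, there are support points with $s<r<t$ and with $t<r<s$. Together with $(r,r)$, they would form a reversed triple. So the diagonal has no mass over $[\alpha,\omega]$.

Next, no two points of $U$ satisfy $s_1<s_2$ and $t_1>t_2$. Otherwise, pick $r\in(s_2,t_2)$. Then $m(r)>0$, and a support point with $t_3<r<s_3$ completes a reversed triple.

It follows that any two sets $U\cap\{s\le r\}$ and $U\cap\{t\le r'\}$ are nested. If they have equal $\pi$-measure, they therefore have equal $\pi_x$-measure for every $x$. The same holds for $V$.

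**A path alternating between the curves.** Observe that
$$\pi(U,\,s\le r)-\pi(U,\,t\le r)=m(r)=\pi(V,\,t\le r)-\pi(V,\,s\le r),$$
and that all four terms are continuous and nondecreasing in $r$. Also, $m(\alpha)=m(\omega)=0$. So the intermediate value theorem extends any $r_0\in(\alpha,\omega)$, in both directions, to a nondecreasing sequence $(r_i)_{i\in\mathbb Z}$ in $[\alpha,\omega]$ with
$$\pi(U,\,s\le r_i)=\pi(U,\,t\le r_{i+1})\quad\text{for even }i,\tag{4}$$
$$\pi(V,\,t\le r_i)=\pi(V,\,s\le r_{i+1})\quad\text{for odd }i.\tag{5}$$
The two limits of the sequence are zeros of $m$, so they are $\alpha$ and $\omega$. Since $m(r_0)>0$, we have $r_{-1}<r_0<r_1$. By nestedness, (4) and (5) also hold for every $\pi_x$.

Let $i$ be odd. Using (4), and then (5) together with the absence of diagonal mass, we get
$$\begin{aligned}\pi_x(U,\,r_{i-1}<s\le r_{i+1})&=\pi_x(U,\,s\le r_{i+1})-\pi_x(U,\,t\le r_i)\\&=\pi_x(s\le r_{i+1})-\pi_x(t\le r_i)=\int_{r_i}^{r_{i+1}}xe^{-xr}\,dr.\end{aligned}$$
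Summing over odd $i$ gives
$$\pi_x(U,\,\alpha<s<\omega)=x\int_Je^{-xr}\,dr,\qquad J=\bigcup_{i\text{ odd}}(r_i,r_{i+1}).\tag{6}$$

**Changing the starting point.** The left side of (6) does not depend on $r_0$. Repeat the construction from some $r_0'\in(r_0,r_1)$ to obtain a set $J'$.

The Laplace transforms of $\mathbf 1_J$ and $\mathbf 1_{J'}$ then agree on $\mathcal S$. They are analytic, so they agree on $(0,\infty)$. By uniqueness of Laplace transforms, $J$ and $J'$ differ by a Lebesgue null set.

However, $J$ avoids $(r_0,r_1)$, whereas $J'$ contains a nonempty interval ending at $r_0'\in(r_0,r_1)$. This contradiction shows that $m\equiv0$. ∎
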